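\documentclass{article}
\usepackage{fullpage}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{lmodern}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\deq}{\triangleq}

\begin{document}

\title{A Short Proof that Posterior Matching Minimizes Stepwise Distortion\\ under Information Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A real source with a continuous distribution function and a finite second moment is sent with feedback over a discrete memoryless channel whose transition distributions are linearly independent. The encoder must maximize the mutual information between the source and all the outputs. Subject to this, each step must minimize the current MMSE, the earlier steps being fixed. Xu showed that, under two symmetry conditions on the channel, the solutions are exactly the posterior matching scheme and its relabelings. We give a short, self-contained proof: take any competing encoder, keep its decoder, and sort the channel inputs by the average estimate they produce. No majorization or Schur convexity is needed. The argument also shows, without the symmetry conditions, that a solution exists and that every solution is almost surely a relabeled posterior matching scheme. Symmetry serves only to make all the relabelings equally good.
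\end{abstract}

\section{Introduction}
The posterior matching scheme of Shayevitz and Feder \cite{pm} forms each channel input by passing the source through its current posterior distribution function and then through the inverse distribution function of a capacity-achieving input. It unifies the feedback schemes of Horstein \cite{horstein} and of Schalkwijk and Kailath \cite{sk}. Many other encoders convey just as much information, and Xu \cite{xu} found a property that singles this one out. For a continuous source with a finite second moment and a class of symmetric discrete channels, posterior matching and its relabelings are the only information-maximizing encoders that greedily minimize the minimum mean squared error (MMSE) at every step \cite[Theorem~3]{xu}.

The proof in \cite{xu} eliminates the decoder first, which leaves a nonlinear function of the encoder to be optimized. It shows that this function is Schur convex, represents encoders as labeled partitions of the unit interval, and proves a majorization relation within each class of partitions. It also relies on a characterization of information-maximizing encoders whose proof is deferred to another paper.

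We keep the decoder instead. Information maximization fixes the distribution of the channel output. For a fixed decoder, the squared error then depends on the encoder only through the correlation between the source and the estimate. This correlation is largest when larger source values are assigned to inputs with larger average estimates, and such an assignment is posterior matching. Thus some relabeled posterior matching scheme does at least as well as any competitor, \emph{even when it uses the competitor's decoder}. The equality case of this one comparison gives uniqueness. The symmetry of the channel enters only at the end, to show that the labeling does not matter. We obtain all of Xu's theorem, and its uniqueness assertion no longer needs channel symmetry or a source supported on an interval.

The ingredients have a long history. Improving an encoder against a fixed decoder is one half of Lloyd's method \cite{lloyd}, developed for noisy channels by Farvardin and Vaishampayan \cite{fv}. Fixing the input distribution and viewing the encoder as a transport map appears in the work of Wu and Verd\'u \cite{wv} and of Akyol et al.\ \cite{akyol}. Lemma~\ref{lm:sort} below is a case of the classical rearrangement inequality \cite[Chapter~X]{hlp}, and our proof of it uses the additive weights familiar from semi-discrete transport \cite{aha}. Apart from \cite{xu}, the closest work is Xu's solution, again by majorization, of the noiseless one-step problem with a prescribed distribution of quantizer outputs \cite{xuq}. What we add is the observation that a single fixed-decoder comparison settles the feedback problem, including uniqueness. None of the cited results is used without proof.

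\section{Problem statements}
The source $W$ is a real random variable with a continuous cumulative distribution function (CDF) and $\E[W^2]<\infty$. The channel is discrete and memoryless, with inputs $\{1,\ldots,k\}$, outputs $\{1,\ldots,l\}$ and transition probabilities $P(y|i)$. An encoder is a sequence of measurable functions $(\varphi_t)_{t=1}^n$, and
\[
X_t=\varphi_t(W,Y^{t-1}),\qquad \PP[Y_t=y\mid W,Y^{t-1}]=P(y|X_t),
\]
where $Y^{t-1}\deq(Y_1,\ldots,Y_{t-1})$. A \emph{history} is a value $h$ of $Y^{t-1}$ that has positive probability. The two problems of \cite{xu} are as follows.
\begin{itemize}[leftmargin=*]
\item Information maximization

Maximize $I(W;Y^n)$ over all encoders. The set of maximizers is denoted by $\mathsf\Phi$.

\item Information maximization-distortion minimization

Fix $t$ and functions $\varphi_1,\ldots,\varphi_{t-1}$ that begin some member of $\mathsf\Phi$. Call $\varphi_t$ \emph{admissible} if $\varphi_1,\ldots,\varphi_t$ also begin some member of $\mathsf\Phi$. Solve
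\begin{align}
\min_{\varphi_t\text{ admissible}}\ \mmse(W|Y^t),
\qquad\text{where }\ \mmse(W|Y^t)\deq\E\big[(W-\E[W|Y^t])^2\big]. \label{eq:problem}
\end{align}
\end{itemize}
As in \cite{xu}, the second problem is greedy: the earlier functions are not optimized again. The moment assumption is also made there, and without it every encoder has infinite MMSE, since $Y^t$ takes finitely many values. In \cite{xu} decoders are written as maps into the source alphabet, but the MMSE is evaluated with the conditional mean \cite[Eq.~(6)]{xu}. We follow that evaluation and allow real-valued estimates; the two conventions agree when the source alphabet is an interval.

\section{Optimal encoders for information maximization}
Write $I(p)$ for the mutual information across the channel when the input has distribution $p$. Let $P_X^*$ attain the capacity $C\deq\max_p I(p)$, and let $P_Y^*$ be the resulting output distribution. Since $H(Y_t|W,Y^{t-1})=H(Y_t|X_t,Y^{t-1})$, the chain rule gives
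\begin{align}
I(W;Y^n)=\sum_{t=1}^n I(X_t;Y_t|Y^{t-1})
=\sum_{t=1}^n\sum_h \PP[Y^{t-1}=h]\,I(P_{X_t|Y^{t-1}=h})\le nC. \label{eq:chain}
\end{align}
We read off from \eqref{eq:chain} the facts we need, which correspond to Theorems~1 and~2 of \cite{xu}.

\subsection{Sufficiency}
Equality holds in \eqref{eq:chain} if every $X_t$ has distribution $P_X^*$ given every history. This can be arranged at any step, whatever was done before. Given a history $h$, the conditional CDF $F_h$ of $W$ is continuous, because conditioning on an event of positive probability creates no atoms. Hence $F_h(W)$ is conditionally uniform on $[0,1]$. For a permutation $\sigma$ of $\{1,\ldots,k\}$, which may depend on $t$ and $h$, set
\begin{align}
X_t=\sigma(J),\qquad J\deq\min\big\{j:\ F_h(W)\le P_X^*(\sigma(1))+\cdots+P_X^*(\sigma(j))\big\}. \label{eq:pm}
\end{align}
Then $X_t$ has distribution $P_X^*$ given $h$, so using \eqref{eq:pm} at every step gives a member of $\mathsf\Phi$. We call \eqref{eq:pm} \emph{posterior matching in the order $\sigma$}. It is the encoder of \cite[Eq.~(37)]{xu} with the inverse CDF written out, and the identity permutation gives the usual scheme.

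\subsection{Necessity}
\begin{definition}[\cite{xu}]
The channel is input-identifiable if the vectors $P(\cdot|1),\ldots,P(\cdot|k)$ are linearly independent.
\end{definition}

\begin{lemma}\label{lm:adm}
For an input-identifiable channel, $\varphi_t$ is admissible if and only if $X_t$ has distribution $P_X^*$ given every history.
\end{lemma}
\begin{proof}
We have $I(p)=H\big(\sum_i p(i)P(\cdot|i)\big)-\sum_i p(i)H(P(\cdot|i))$. Entropy is strictly concave and the map $p\mapsto\sum_i p(i)P(\cdot|i)$ is linear and injective, so $I$ is strictly concave and $P_X^*$ is its only maximizer. Members of $\mathsf\Phi$ attain equality in \eqref{eq:chain}, so they satisfy the condition at every step. Conversely, if the condition holds at step $t$, continuing with \eqref{eq:pm} gives equality in \eqref{eq:chain}.
\end{proof}

\section{Optimal encoders for information maximization-distortion minimization}
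The only further tool is the following rearrangement inequality.

\begin{lemma}\label{lm:sort}
Let $W$ be integrable with continuous CDF $F$, let $X$ take each value in $\{1,\ldots,k\}$ with positive probability, and let $Z\deq\min\{j:F(W)\le\PP[X\le j]\}$. If $a_1\le\cdots\le a_k$, then
\[
\E[Wa_X]\le\E[Wa_Z].
\]
If $a_1<\cdots<a_k$, equality holds only when $X=Z$ almost surely.
\end{lemma}
\begin{proof}
For $j<k$, let $q_j$ be the largest solution of $F(q_j)=\PP[X\le j]$. Then $Z>j$ exactly when $W>q_j$, and $Z$ has the same distribution as $X$. Put
\[
s(i)\deq\sum_{j<i}(a_{j+1}-a_j)(W-q_j)=W(a_i-a_1)-c_i,
\]
where the $c_i$ are constants. The summands are nonnegative for $j<Z$ and nonpositive for $j\ge Z$, so $s(X)\le s(Z)$. Taking expectations proves the inequality, because $\E[c_X]=\E[c_Z]$. If the $a_i$ increase strictly, then almost surely no summand vanishes, so $s(X)<s(Z)$ unless $X=Z$.
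\end{proof}

Parts (a) and (b) of the next theorem together contain \cite[Theorem~3]{xu}. Uniqueness is almost sure, as it must be, since changing an encoder on a null set affects neither objective.

\begin{theorem}\label{th:main}
Let $W$ have a continuous CDF and a finite second moment, and let the discrete memoryless channel be input-identifiable. At every step $t$, posterior matching in any order is admissible, and the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The minimum in \eqref{eq:problem} is attained. Every minimizer agrees almost surely with posterior matching in some order, which may depend on the history.
\item Suppose also that $P_X^*$ is uniform on $\{1,\ldots,k\}$ and that the matrix
\[
\boldsymbol K(i,j)\deq\sum_{y:\,P_Y^*(y)>0}\frac{P(y|i)P(y|j)}{P_Y^*(y)}
\]
has all its diagonal entries equal and all its off-diagonal entries equal. Then posterior matching in every order attains the minimum in \eqref{eq:problem}.
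\end{enumerate}
\end{theorem}

\begin{proof}
Admissibility of \eqref{eq:pm} follows from Lemma~\ref{lm:adm}. The objective in \eqref{eq:problem} is an average over histories, and by the same lemma the constraint applies to each history separately. So fix a history, condition everything on it, and drop the index $t$. The task is to minimize $\mmse(W|Y)$ over functions $X$ of $W$ with distribution $P_X^*$; every such $X$ gives $Y\sim P_Y^*$. Discard the inputs and outputs of probability zero, which preserves linear independence.

Let $X$ be any such input and $\psi(y)\deq\E[W|Y=y]$ its optimal decoder. Computing $\E[W\one\{Y=y\}]$ in two ways gives
\begin{align}
P_Y^*(y)\,\psi(y)=\sum_i b_i\,P(y|i),\qquad\text{where } b_i\deq\E[W\one\{X=i\}]. \label{eq:bayes}
\end{align}

\emph{Some order is optimal.}
Let $a_i\deq\sum_y P(y|i)\psi(y)$ be the average estimate produced by input $i$, and renumber the inputs so that $a_1\le\cdots\le a_k$. Let $Z$ be the posterior matching input in this order and $Y'$ its channel output. By Lemma~\ref{lm:sort},
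\[
\E[W\psi(Y')]=\E[Wa_Z]\ge\E[Wa_X]=\E[W\psi(Y)].
\]
Also $\E[\psi(Y')^2]=\E[\psi(Y)^2]$, since both outputs have distribution $P_Y^*$. Expanding the squares, we get
\begin{align}
\mmse(W|Y')\le\E[(W-\psi(Y'))^2]\le\E[(W-\psi(Y))^2]=\mmse(W|Y). \label{eq:compare}
\end{align}
Since $X$ was arbitrary, the best of the finitely many orders attains the minimum.

\emph{Nothing else is optimal.}
If $X$ is a minimizer, then \eqref{eq:compare} holds with equality throughout. The conditional mean is the only optimal decoder, so $\psi(y)=\E[W|Y'=y]$ for all $y$. Thus the left side of \eqref{eq:bayes} is the same for $Z$ as for $X$, and by linear independence the two inputs have the same coefficients $b_i$. Hence $\E[WX]=\sum_i i\,b_i=\E[WZ]$. Lemma~\ref{lm:sort}, applied to the sequence $1<\cdots<k$, gives $X=Z$ almost surely. This proves (a).

\emph{Under symmetry all orders tie.}
Squaring \eqref{eq:bayes} gives the quadratic form of \cite[Lemma~4]{xu}:
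\[
\mmse(W|Y)=\E[W^2]-\sum_y P_Y^*(y)\psi(y)^2=\E[W^2]-\sum_{i,j}\boldsymbol K(i,j)\,b_ib_j.
\]
When $P_X^*$ is uniform, $J$ in \eqref{eq:pm} does not depend on $\sigma$, so changing the order merely permutes the $b_i$. By the assumption on $\boldsymbol K$, this leaves the last sum unchanged. All orders therefore have the same MMSE, and one of them is optimal. This proves (b).
\end{proof}

Part (b) covers the examples of \cite{xu}, namely the $k$-ary symmetric and $k$-ary erasure channels of positive capacity. For any other input-identifiable discrete memoryless channel, part (a) reduces the problem at each history to a comparison of at most $k!$ explicit encoders.

\end{document}
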